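# Iterative learning of indexed classes from texts and counterexamples: which additional information suffices?

Claude

*Autonomous unpublished manuscript*

**Abstract** Jain and Kinber (2011) proved that an iterative learner receiving negative counterexamples can infer any indexed class *class-preservingly* if it is told, in every round, the maximal element or the number of elements seen so far. We extend this theorem to a characterization. A statistic of the data is *bounding* if, from any finite set, one can compute a bound on all its finite supersets with the same value. We show that every bounding statistic suffices, even if it is reported only once after the last new datum. With such reports, iterative learners can simulate any full-memory learner over an indexed hypothesis space without extra counterexamples. For *local* statistics, which include all monotone submodular ones, we prove the converse: occasional reports suffice only if the statistic is bounding. We also show that one bit per round is enough, that a count with error at most one is not, and that an oracle can replace the additional information exactly when it is high. Finally, we solve an open problem of Jain and Kinber: beyond indexed classes, the number of elements can help more than the maximal element, bounded memory, bounded feedback and counterexamples combined.

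**Keywords** Inductive inference · Iterative learning · Negative counterexamples · Indexed classes

## 1 Introduction

A learner in the model of Gold (1967) may consult all the data it has received. An *iterative* learner (Wiehagen 1976; Lange and Zeugmann 1996) has only its last conjecture and the current datum. Several intermediate models have been investigated, among them bounded example memory and feedback queries (Case et al. 1999) and counters (Case and Moelius 2008; Kötzing 2011). Kleinberg et al. (2026) have recently studied related restrictions for language generation and for identification from positive data.

Jain and Kinber (2008) supplied the learner with a negative counterexample whenever its conjecture is not contained in the target language. This model is called **NCEx**, and its iterative version (Jain and Kinber 2007) is called **NCIt**. Every indexed class is **NCIt**-learnable, but some indexed classes require conjectures from outside the class (Jain and Kinber 2007). Our starting point is the following result.

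> **Theorem** (Jain and Kinber 2011, Theorem 13). Each indexed class has a class-preserving **NCIt**-learner that is told the maximal element seen so far in every round, and one that is told the number of elements seen so far in every round.

Theorem 14 of the same paper shows that a bounded number of feedback queries cannot play this role. To our knowledge, these are the strongest results on the question so far. They do not tell us which other kinds of information work, how much of it is needed, or whether the loss of memory must be paid for with more counterexamples.

Our main result, Theorem 5, addresses these questions. Its positive part is proved in Sect. 3 and strengthens the theorem above in three ways.

- The maximal element and the number of elements are replaced by an arbitrary *bounding* statistic.
- Reports may be missing or outdated. For a finite target, one correct report after the last new element is enough.
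- The iterative learner can follow any given full-memory learner. It inherits that learner's hypotheses, and its bounds on counterexamples and on changes of the conjectured language.

In the same section we show that one bit per round, or a fair coin, can be used instead (Theorem 7).

In Sect. 4 we prove the converse for *local* statistics. If such a statistic is not bounding, then occasional reports of it do not suffice, even together with unlimited feedback. We also show that a count which may be too large by one does not suffice (Theorem 9), and that the oracles which make additional information unnecessary are precisely the high ones (Theorem 10).

In Sect. 5 we turn to arbitrary classes. Open Problem 25 of Jain and Kinber (2011) asks whether the number of elements can help an **NCIt**-learner where bounded memory, or bounded feedback with the maximal element, or even the maximal element alone, does not. Theorem 11 answers all parts affirmatively with a single class.

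## 2 Preliminaries

### 2.1 Notation

We use standard recursion theory (Rogers 1967). Languages are subsets of $\mathbb N$. The $p$th r.e. set is $W_p$, and $W_{p,s}$ is its finite part enumerated within $s$ steps. Tuples are coded by $\langle\cdot,\ldots,\cdot\rangle$, and finite sets by canonical indices. We put $\max(\emptyset)=0$ and $A_{\le u}=\{x\in A:x\le u\}$. If $p$ is a decision procedure, $L_p$ is the set it decides.

A *hypothesis space* is a uniformly recursive sequence $H=(H_0,H_1,\ldots)$ of languages. Its range is an *indexed class*.

A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. The *content* of a sequence is the set of numbers in it. When $T$ is understood, $S_n$ is the content of $T(0)\cdots T(n)$.

### 2.2 Learning with negative counterexamples

A *run* of a learner on $L$ starts with a fixed conjecture $p_0$. In round $n$ the learner receives the datum $T(n)$ of a text for $L$ and an *answer* $y_n$, and it outputs $p_{n+1}$. The answer is $\#$ if the language described by $p_n$ is contained in $L$. Otherwise it is an arbitrary element of that language outside $L$, called a *counterexample*.

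**Definition 1** (Jain and Kinber 2007, 2008)

(a) An **NCEx**-learner computes $p_{n+1}$ from the *history* $(T(0),y_0),\ldots,(T(n),y_n)$.

(b) An **NCIt**-learner computes $p_{n+1}$ from $p_n$, $T(n)$, $y_n$ and any additional information supplied in round $n$. A **TxtIt**-learner does the same without $y_n$.

(c) A learner *identifies* $L$ if, in every run on $L$, all its conjectures are defined and they converge to one description of $L$. It identifies a class if it identifies every member.

Learners are partial recursive. A *feedback query* in round $n$ asks whether a given number is in $S_n$. With *$k$-feedback* the learner may ask $k$ adaptive queries per round, and with *unlimited feedback* any finite number. With *$k$-memory* it also keeps a set of at most $k$ data, initially empty. In each round it may add the current datum to this set and delete elements from it.

A learner is *class-preserving* for $\mathcal L$ if every conjecture it can output is a decision procedure for a member of $\mathcal L$. It *works over* $H$ if each conjecture is the decision procedure for some $H_j$, padded so that the index $j$ and a finite amount of other information can be recovered. As usual, the padding has to converge too. A learner working over an indexing of $\mathcal L$ is class-preserving for $\mathcal L$.

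**Definition 2** Let $M$ and $N$ work over $H$. We say that $N$ *follows* $M$ if, for every language $L$ identified by $M$,

(a) $N$ identifies $L$, and

(b) for every run of $N$ on $L$, some finite initial part of a run of $M$ on $L$ has the same sequence of counterexamples and, up to consecutive repetitions, the same sequence of indices $j$.

Thus any bound that $M$ obeys on $L$ for the number of counterexamples, or of changes of the conjectured language, also holds for $N$. The padding of $N$ may change more often.

### 2.3 Statistics and reports

**Definition 3** A *statistic* is a recursive function $f$ from finite sets to $\mathbb N$.

(a) $f$ is *bounding* if there is a recursive $b$ such that $D\subseteq E$ and $f(D)=f(E)$ imply $\max(E)\le b(D)$.

(b) $f$ is *local* if $D\subseteq E$ and $f(D)=f(E)$ imply $f(D\cup\{x\})=f(E\cup\{x\})$ for all $x$.

The maximum, the cardinality and the sum are bounding, with $b=\max$. So is every unbounded nondecreasing recursive function of the maximum, with a suitable $b$.

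Part (b) is a variant of the locality axiom of Sharir and Welzl (1992). It holds whenever $f(D\cup\{x\})$ is determined by $f(D)$ and $x$, as for the maximum or the greatest common divisor. It also holds for every monotone submodular $f$, such as the cardinality, the sum or a matroid rank. Indeed, if $D\subseteq E$ and $f(D)=f(E)$, submodularity gives $f(E\cup\{x\})\le f(D\cup\{x\})$, and monotonicity gives the reverse inequality.

**Definition 4** Suppose that in round $n$ the learner receives a *report* $v_n$, which is a number or a blank. The reports of $f$ are

(a) *exact* if $v_n=f(S_n)$ for all $n$;

(b) *occasional* if $v_n=f(S_n)$ for infinitely many $n$, and all other reports are blank;

(c) *weak* if each $v_n$ is blank or equals $f(D)$ for some $D\subseteq S_n$, and, when the target $L$ is finite, $v_n=f(L)$ for at least one $n$ with $S_n=L$.

A learner must succeed for all report sequences of the stated kind. Exact reports are occasional, and occasional reports are weak. Jain and Kinber (2011) prove their Theorem 13 for exact reports.

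## 3 Information that suffices for indexed classes

We can now state the main result.

**Theorem 5** *Let $f$ be a statistic. Each of the following statements implies the next. If $f$ is local, all four are equivalent.*

(a) *$f$ is bounding.*

(b) *For every hypothesis space $H$, every* **NCEx***-learner over $H$ is followed by an* **NCIt***-learner over $H$ that uses weak reports of $f$.*

(c) *Every indexed class is identified by a class-preserving* **NCIt***-learner that uses weak reports of $f$.*

(d) *Every indexed class is identified by a class-preserving* **NCIt***-learner that uses occasional reports of $f$ and unlimited feedback.*

From the proof of Theorem 13 in Jain and Kinber (2011) we take the idea of covering the past data by a finite set together with finitely many unrefuted hypotheses. We use this cover to manufacture a text for the full-memory learner. The simulation is suspended whenever the current hypothesis is unrefuted and appears to contain the cover. Additional information only determines how far this inclusion is checked.

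Fix an **NCEx**-learner $M$ over $H$. The learner $N$ keeps a state $(\rho,X,J,a)$ in its padding. Here $\rho$ is a history for $M$, the sets $X$ and $J$ are finite, and $a\in\mathbb N$. Initially $\rho$, $X$ and $J$ are empty and $a=0$. The conjectured language is always $H_j$ for $j=M(\rho)$.

**Description of $N$** in round $n$, with datum $x$ and answer $y$

1. Let $X'=(X\cup\{x\})-\{\#\}$. Let $J'=J\cup\{j\}$ if $y=\#$, and $J'=J$ otherwise. Let $U_n=X'\cup\bigcup_{i\in J'}H_i$.
2. Choose $u_n\ge a$, with $u_n\ge x$ if $x\ne\#$. The choice will be specified in each application.
3. If $y=\#$ and $(U_n)_{\le u_n}\subseteq H_j$, keep the state. The round is *idle*.
4. Otherwise the round is *active*. Let $x'$ be the least element of $(U_n)_{\le u_n}$ that is not a datum of $\rho$, or $\#$ if there is none. Append $(x',y)$ to $\rho$, and replace $X,J,a$ by $X',J',u_n+1$.

**End**

**Lemma 6** *Suppose $M$ identifies $L$. In any run of $N$ on $L$, however the $u_n$ are chosen, the following hold.*

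(a) *$S_n\subseteq U_n\subseteq L$, and only finitely many rounds are active.*

(b) *The final hypothesis is $L$ if no round is active, or if $m$ is the last active round and $u_n\ge\max(S_m)$ for some $n\ge m$.*

(c) *The final hypothesis is $L$ if $L$ is infinite, or if $S_n=L$ and $u_n\ge\max(L)$ for some $n$.*

*Proof* (a) Clearly $U_n\subseteq L$. After an active round, $U_n\subseteq U_{n+1}$ by construction. After an idle round, the discarded datum (if it is a number) lies in $H_j$, and the next answer is again $\#$. So $U_n\subseteq U_{n+1}$ in this case too. Hence $S_n\subseteq U_n$.

Every answer appended to $\rho$ is a correct answer to the current conjecture of $M$. Thus $\rho$ is always an initial part of a run of $M$ on $L$, and $M(\rho)$ is defined.

Suppose infinitely many rounds are active. Then $u_n\to\infty$, so each element of $L$ lies in $(U_n)_{\le u_n}$ for all large $n$. By step 4 it eventually enters $\rho$. The limit of $\rho$ is therefore a run of $M$ on $L$, and eventually $H_j=L$. But once $H_j=L$, all rounds are idle, a contradiction.

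(b) The final hypothesis is contained in $L$, and it contains all data read after the last active round. This settles the case with no active round. In the other case we may assume $n>m$, because $u_{m+1}>u_m$. Round $n$ is idle, so $S_m\subseteq(U_n)_{\le u_n}\subseteq H_j$.

(c) We may assume that there is a last active round $m$. If $L$ is infinite, the $u_n$ are unbounded and (b) applies. Now let $S_n=L$ and $u_n\ge\max(L)$. If $n\ge m$, use (b). If $n<m$, round $n$ must be active, since otherwise its hypothesis would be $L$ and no later round would be active. Hence $u_m>u_n$, and (b) applies again. □

*Proof of Theorem 5, (a)⇒(b)⇒(c)⇒(d)* Let $b$ witness that $f$ is bounding. On a non-blank report $v_n$, the learner $N$ searches for a finite $D\subseteq U_n$ with $f(D)=v_n$ and chooses $u_n\ge b(D)$. The search halts because $S_n\subseteq U_n$. If $L$ is finite, some round has $S_n=L$ and $v_n=f(L)$. In that round $D\subseteq L$ and $f(D)=f(L)$, so $u_n\ge\max(L)$. By Lemma 6, $N$ identifies every language that $M$ identifies.

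Counterexamples and changes of index occur only in active rounds, and these rounds are recorded in $\rho$. So the final $\rho$ witnesses Definition 2(b). This proves (a)⇒(b).

For (b)⇒(c), let $H$ be an indexing of the class. Let $M$ output the least $j$ such that $H_j$ contains all data and no counterexample received so far. The indices output are nondecreasing and never exceed the least index of the target. The limiting hypothesis is unrefuted and contains the target, so it is correct. Now apply (b) to $M$.

The implication (c)⇒(d) is immediate. □

By Lemma 6(c), infinite targets need no reports, because the data themselves serve as a clock. We claim no novelty for this device; it is used, for example, by Kleinberg et al. (2026).

The lemma also applies to information that is not a statistic. An oracle $\Omega$ is *high* if $\emptyset''\le_T\Omega'$. By Martin (1966), this holds iff $\Omega$ computes a function that exceeds each recursive function at all but finitely many arguments.

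**Theorem 7** *Statements* (b) *and* (c) *of Theorem 5 hold when the reports are replaced by any one of the following:*

(a) *arbitrary upper bounds on $\max(S_n)$, or an arbitrary unbounded sequence of numbers;*

(b) *tosses of a fair coin, with success probability $1$;*

(c) *one bit per round, computed from the text read so far by an algorithm independent of the class;*

(d) *access to a high oracle.*

*Proof* (a) Choose $u_n$ at least as large as the number supplied, and use Lemma 6(b).

(b) In each round count the tosses up to the first head. These counts are unbounded with probability $1$, so (a) applies.

(c) Put $n_0=0$ and $n_{k+1}=n_k+\max(S_{n_k})+1$. The bit is $1$ exactly in the rounds $n_k$. The learner keeps a stopwatch in its padding, which is reset in every active round. It counts the subsequent rounds until two 1s have been read, and then stops. The learner chooses $u_n$ at least as large as the current reading.

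After the last active round $m$, the stopwatch runs through two rounds $n_k,n_{k+1}$ with $n_k>m$. It then stops forever, with a reading above $\max(S_m)$. Lemma 6(b) applies.

(d) Let $g\le_T\Omega$ be given by Martin's theorem. The learner keeps a number $w$, initially $0$. If the datum is a number $x$ and $U_n$ has no element in $(x,g(x)]$, it replaces $w$ by $\max\{w,x\}$. It chooses $u_n\ge w$.

If $L$ is finite, then $w$ converges to $\max(L)$, and Lemma 6(c) applies. If $L$ is infinite, the final hypothesis is $L$ by Lemma 6(c). So $L$ is recursive and $U_n=L$ for all large $n$. For almost all $x$, the least element of $L$ above $x$ is then at most $g(x)$. Hence $w$ converges in this case as well. □

The converse in Theorem 5 needs some assumption on $f$. Let $f(D)=0$ if $\mathrm{card}(D)\le1$, and $f(D)=\max(D)$ otherwise. This statistic is not bounding. Nevertheless, choosing $u_n\ge v_n$ gives statement (b) by Lemma 6(c).

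## 4 Information that does not suffice

### 4.1 Tagged classes

Our diagonalizations use classes for which the answers to a class-preserving learner can be computed. Let $Q$ be an infinite recursive set. Split it effectively into *tags* $t_0,t_1,\ldots$, one *flag* $o$, and infinitely many *markers*. Call a class *tagged* if

- every member contains exactly one tag;
- for each $i$, exactly one member $A_i$ contains $t_i$ but not $o$, and $A_i$ contains no marker;
- every member containing $o$ contains exactly one marker.

Let $p$ be a decision procedure for a member. Define $\alpha_i(p)$ to be the tag of $L_p$ if that tag is not $t_i$. Otherwise let $\alpha_i(p)$ be the marker of $L_p$ if $o\in L_p$, and $\#$ if $o\notin L_p$. For a marker $c$, obtain $\alpha_{i,c}$ from $\alpha_i$ by replacing the value $c$ by $\#$. These functions are uniformly partial recursive and are defined on all such $p$. The following properties are immediate.

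- **(T1)** $\alpha_i$ gives correct answers for the target $A_i$.
- **(T2)** Let $L$ be a member with tag $t_i$ and marker $c$. If $L$ includes $A_i$ and every member with tag $t_i$ and marker $c$, then $\alpha_{i,c}$ gives correct answers for $L$.
- **(T3)** A history produced with $\alpha_i$, in which $c$ is never an answer, is also produced with $\alpha_{i,c}$.

### 4.2 Statistics

The next construction repeatedly offers the learner a large element that later reports will not reveal. A learner that always reacts to this element does not converge. A learner that ignores it cannot recover it afterwards.

**Lemma 8** *Let $f$ be a statistic, and let $P,Q$ be disjoint infinite recursive sets. Let $C_0,C_1,\ldots$ be a recursive sequence of finite sets disjoint from $P\cup Q$, all including a fixed set $F$. Suppose that*

$(*)$ *for every recursive function $\tau$ there are $n$ and $z\in P$ with $z>\tau(n)$ such that $f(E\cup\{z\})=f(E)$ for every finite $E\supseteq C_n$ with $\mathrm{card}(E\cap P)$ odd.*

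*Then statement* (d) *of Theorem 5 fails. If $C_n=F$ for all $n$, it fails even with exact reports.*

*Proof* Let $N_0,N_1,\ldots$ enumerate the **NCIt**-learners with reports and unlimited feedback. We build a tagged class $\mathcal L$. Reserve pairwise disjoint infinite sets of markers, effectively, for the pairs $(i,s)$.

The construction for $i$ builds $A_i$ and lists further members of $\mathcal L$. It runs on a clock with times $0,1,2,\ldots$, doing a finite amount of work at each time. Let $\sigma_0$ list $F$, the tag $t_i$ and $\min(P)$, and put these numbers into $A_i$. We write $D_s$ for the content of $\sigma_s$. Feedback queries in all simulations are answered according to the data read so far.

**Stage $s$**

1. Run $N_i$ on $\sigma_s$ with answers $\alpha_i$ and exact reports. Let $q$ be the last conjecture, and compute $\alpha_i(q)$. From the markers reserved for $(i,s)$, discard $\alpha_i(q)$ and those used as answers. Call the remaining ones $c_0,c_1,\ldots$. For all $n$, put
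$$E_n=D_s\cup C_n\cup\{o,c_n\}$$
into $\mathcal L$. Let $\gamma_n$ list $E_n-D_s$.

2. *Test $n$* continues this run on $\gamma_n\#\#\cdots$ with answers $\alpha_{i,c_n}$. Its report is exact when the data read include $C_n$, and blank otherwise. The test *ends* when a conjecture $p_n$ is repeated in a round with datum $\#$.

   Dovetail all tests. At each time $z\in P$, check whether some test $n$ has ended such that

   (i) $z$ exceeds $\max(E_n)$ and all numbers queried in that test, and

   (ii) $f(E\cup\{z\})=f(E)$ whenever $D_s\cup C_n\subseteq E\subseteq E_n$.

   If so, fix such an $n$, put $z$ into $A_i$, and go to step 3.

3. Compute the conjecture of $N_i$ on $\sigma_s z$, with answers $\alpha_i$ and exact reports.

   If it differs from $q$, put into $A_i$ some $z'\in P$ above the current time. Let $\sigma_{s+1}=\sigma_s z z'$, and go to stage $s+1$.

   If it equals $q$, put $E_n\cup\{z\}$ into $\mathcal L$ unless $\{z,c_n\}\subseteq L_{p_n}$. In either case, stop.

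**End stage $s$**

Apart from the elements of $D_0$, a number $x$ can enter $A_i$ only by time $x$. So the $A_i$ are uniformly recursive. The other members of $\mathcal L$ are finite and are enumerated by canonical indices. Hence $\mathcal L$ is an indexed class, and it is tagged. Note that $\mathrm{card}(D_s\cap P)$ is always odd.

Suppose $N_i$ is class-preserving and identifies $\mathcal L$. By (T1), the runs in steps 1 and 3 are initial parts of runs on $A_i$. Also, all conjectures are total decision procedures. So these two steps terminate. If there were infinitely many stages, $N_i$ would change its conjecture infinitely often on the text $\bigcup_s\sigma_s$ for $A_i$. Hence there is a last stage $s$.

Suppose step 2 of this stage never finishes. Then $A_i=D_s$, and $E_n$ is the only member with marker $c_n$. By (T2) and (T3), the run on $\sigma_s$ followed by test $n$ is a run on $E_n$ with occasional reports. So every test ends. We can therefore compute a number $\tau(n)$ exceeding the time at which test $n$ ends, all numbers queried in it, and $\max(E_n)$. For the $n$ and $z$ supplied by $(*)$, step 2 succeeds at time $z$, a contradiction.

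Thus the construction stops in step 3, with $A_i=D_s\cup\{z\}$. If $\{z,c_n\}\subseteq L_{p_n}$, then no member of $\mathcal L$ contains both numbers, and $N_i$ is not class-preserving. Hence $L=E_n\cup\{z\}$ belongs to $\mathcal L$, and $L_{p_n}\ne L$.

Present the text $\sigma_s z\gamma_n\#\#\cdots$ with answers $\alpha_{i,c_n}$, which are correct by (T2). Give blank reports in the rounds corresponding to blank rounds of test $n$, and exact reports elsewhere. By (T3), the conjecture after $\sigma_s z$ is $q$. From then on the run copies test $n$: the feedback answers agree by (i), and the reports agree by (ii). Once $p_n$ has been repeated on $\#$, all further rounds are identical. So $N_i$ converges to a wrong conjecture.

If $C_n=F$ for all $n$, then $C_n\subseteq D_s$, and no blank report is ever used. □

To apply the lemma to a local statistic, we must find room for tags and markers outside the sets $C_n$. We use the numbers that add nothing to the statistic of their predecessors.

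*Proof of Theorem 5, (d)⇒(a) for local $f$* Define the *closure* of a finite set $D$ by
$$\mathrm{cl}(D)=\{z:f(D\cup\{z\})=f(D)\}.$$
By iterating locality, $D\subseteq E$ and $f(D)=f(E)$ imply $f(D\cup X)=f(E\cup X)$ for all finite $X$. This has two consequences.

- **(C1)** If $D\subseteq E$, then $\mathrm{cl}(D)\subseteq\mathrm{cl}(E)$. For $z\in\mathrm{cl}(D)$, add $E$ to both $D$ and $D\cup\{z\}$.
- **(C2)** If also $f(D)=f(E)$, then $E\subseteq\mathrm{cl}(E)=\mathrm{cl}(D)$. For $z\in\mathrm{cl}(E)$ we have $f(D\cup\{z\})=f(E\cup\{z\})=f(E)=f(D)$.

Suppose $f$ is not bounding, and let $I_n=\{x:x<n\}$. No recursive function of $n$ bounds the elements of $\mathrm{cl}(I_n)$. Otherwise, by (C1) and (C2), its value at $\max(D)+1$ could serve as $b(D)$.

Let $R=\{x:x\in\mathrm{cl}(I_x)\}$, which is recursive, and let $C_n=I_n-R$. We show by induction that $f(C_n)=f(I_n)$. This is clear for $n=0$. If $n\notin R$, add $n$ to both sets and use locality. If $n\in R$, then
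$$f(I_{n+1})=f(I_n)=f(C_n)=f(C_{n+1}).$$
By (C2), $\mathrm{cl}(C_n)=\mathrm{cl}(I_n)$. By (C1), every element $z\ge n$ of this set lies in $R$. So no recursive function of $n$ bounds $\mathrm{cl}(C_n)\cap R$. In particular, $R$ is infinite.

Split $R$ into two infinite recursive sets. For at least one of them, say $P$, no recursive function of $n$ bounds $\mathrm{cl}(C_n)\cap P$. Let $Q$ be the other one, and let $F=\emptyset$. Condition $(*)$ follows from (C1), so Lemma 8 shows that (d) fails. □

In many cases the failure persists with exact reports. Part (b) below also shows that the two halves of the Jain–Kinber theorem react differently to noise, since any upper bound on the maximal element suffices by Theorem 7.

**Theorem 9** *In each of the following cases, some indexed class is identified by no class-preserving* **NCIt***-learner with exact reports of $f$ and unlimited feedback:*

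(a) *$f$ is local and some finite set has infinite closure, as for the greatest common divisor;*

(b) *$f$ is a suitable statistic with $\mathrm{card}(D)\le f(D)\le\mathrm{card}(D)+1$ for all $D$.*

*Proof* (a) Let $\mathrm{cl}(F)$ be infinite. Split $\mathrm{cl}(F)-F$ into infinite recursive sets $P$ and $Q$, and let $C_n=F$. Then $(*)$ holds by (C1).

(b) Let $P$ and $Q$ be the even and the odd numbers, and let $C_n=F=\emptyset$. The statistic
$$f(D)=\mathrm{card}(D)+(\mathrm{card}(D\cap P)\bmod 2)$$
satisfies $(*)$.

In both cases Lemma 8 applies with exact reports. □

### 4.3 Oracles

Adleman and Blum (1991) showed that the high oracles are exactly those that permit identification of all recursive functions. The same oracles turn out to be decisive here.

**Theorem 10** *An oracle $\Omega$ is high iff every indexed class is identified by an $\Omega$-recursive class-preserving* **NCIt***-learner without additional information.*

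*Proof* One direction is Theorem 7(d). For the other, take tags, flag and markers from the odd numbers. Let
$$A_i=\{t_i\}\cup\{2s:W_{i,s+1}\ne W_{i,s}\}.$$
Let $\mathcal L$ consist of all $A_i$ and all sets $(A_i)_{\le m}\cup\{t_i,o,c\}$, where $m\in\mathbb N$ and $c$ is a marker. This is a tagged indexed class. Suppose an $\Omega$-recursive class-preserving learner $N$ identifies it.

For a finite sequence $\sigma$ over $A_i\cup\{\#\}$, let $q$ be the conjecture of $N$ after $\sigma$ with answers $\alpha_i$. Let $c$ be a marker different from these answers and from $\alpha_i(q)$. Call $(\sigma,c)$ a *witness* for $i$ if the following hold.

1. With answer $\alpha_i(q)$, the learner keeps $q$ on every datum in $A_i\cup\{\#\}$.
2. In the continuation from $q$ on $o\,c\,\#\#\cdots$ with answers $\alpha_{i,c}$, either no conjecture is ever repeated in a round with datum $\#$, or the first one so repeated omits an element of $A_i\cup\{o,c\}$.

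By (T1), the computations of $q$ and those in condition 1 halt, so condition 1 is $\Pi_1^\Omega$. Condition 2 is the disjunction of a $\Pi_1^\Omega$ statement and a $\Sigma_1^\Omega$ statement. Having a witness is therefore $\Sigma_2^\Omega$.

Suppose $W_i$ is infinite. Some $\sigma$ satisfies condition 1, by the locking sequence argument of Blum and Blum (1975): otherwise we could alternate forced mind changes with an enumeration of $A_i$. Condition 2 holds because no member of $\mathcal L$ includes $A_i\cup\{o,c\}$. So $i$ has a witness.

Suppose $W_i$ is finite and condition 1 holds. Present $\sigma$, then all of $A_i$, and then $o\,c\,\#\#\cdots$, with answers $\alpha_{i,c}$. By (T2) this is a run on $A_i\cup\{o,c\}\in\mathcal L$. By (T3) and condition 1, the conjecture just before $o$ is $q$. The first conjecture repeated in the final string of pauses is the limit of the run, so it exists and is correct. Thus condition 2 fails, and $i$ has no witness.

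The $\Pi_2$-complete set $\{i:W_i\text{ is infinite}\}$ is therefore $\Delta_2^\Omega$. By Post's theorem, $\emptyset''\le_T\Omega'$. □

## 5 Advantages of the number of elements over other types of information

For indexed classes, the maximal element and the number of elements are equally useful. We now consider arbitrary classes, with r.e. indices as conjectures.

Jain and Kinber (2011) showed that the maximal element can help more than the number of elements (their Theorem 22). They obtained separations in the opposite direction against learners without counterexamples (their Theorems 27 and 30). They also showed that *total* **NCIt**-learners using the number of elements can be simulated using the maximal element (their Theorem 26). The following result settles the general case, their Open Problem 25.

**Theorem 11** *There is a class $\mathcal L$ of r.e. languages such that*

(a) *a* **TxtIt***-learner with exact reports of the cardinality identifies $\mathcal L$, and*

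(b) *for no $k$ is $\mathcal L$ identified by an* **NCIt***-learner that has exact reports of the maximum, $k$-memory and $k$-feedback simultaneously.*

We use two devices from Jain and Kinber (2011). One is a provisional table of counterexamples, as in their Theorem 15. The other, from their Theorem 27, combines self-describing elements with a learner that waits for the diagonalization once the count passes a threshold.

The new ingredient is a pumping lemma. If a learner as in (b) ignores all small subsets of a large block, it also ignores some large subset. A counting learner cannot miss such a subset, because it must read one of its elements with the count above the threshold.

Consider a learner $N$ as in (b) that has read a sequence with content $D$ and now conjectures $q$. Let $d=\mathrm{card}(D)$ and
$$r=2^{d+1}(k+1)+1.$$
Fix an answer $y$ and a finite set $B$ of numbers above $\max(D)$. A finite sequence $\gamma$ over $B\cup\{\#\}$ is *quiet* if $N$, continuing on $\gamma$ with answer $y$, halts and outputs $q$ in every round. A quiet sequence is a *trap* if its content has more than $d+r$ elements, and its last round has datum $\#$ and leaves the memory unchanged.

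**Lemma 12** *There is a recursive function $\beta$ with the following property. If $\mathrm{card}(B)=\beta(d,k)$ and every sequence over $B\cup\{\#\}$ whose content has at most $r$ elements is quiet, then a trap exists.*

*Proof* Let $m=\max(B)$, $D^+=D\cup\{m\}$ and $B^-=B-\{m\}$. Write a memory content as $G\cup Y$ with $G\subseteq D^+$ and $Y\subseteq B^-$. Its *type* is $(G,\mathrm{card}(Y))$. There are at most $r-1$ types.

Let $x$ be $\#$, or an element of $B^-$ above all elements of $Y$. Put $V=(Y\cup\{x\})-\{\#\}$. Let $N(G,Y,x)$ be the computation of $N$ with conjecture $q$, datum $x$, answer $y$, maximum $m$ and memory $G\cup Y$, in which feedback is answered according to $D^+\cup V$. We say that this computation *belongs to* $V$. Its *outcome* is the type of the new memory if it halts with output $q$, and "failure" otherwise.

At most $2^{d+2}$ computations belong to a given $V$. So the set $\Gamma(V)$ of numbers they query has at most $\kappa=2^{d+2}k$ elements.

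Colour each $V\subseteq B^-$ of size at most $k+2$ with two items:

- the outcomes of the computations belonging to $V$, indexed by $G$ and by whether $x=\#$;
- the set of all $i$ such that the $i$th smallest element $v$ of $V$ lies in $\Gamma(V-\{v\})$.

The colouring need not be computable, but the number of colours has a bound computable from $d$ and $k$. Put $\ell=d+r+\kappa+k+2$. By the finite Ramsey theorem, applied once for each size, we can compute $\beta(d,k)$ so that $B^-$ has a subset $Z=\{z_1<\cdots<z_\ell\}$ in which the colour of a set depends only on its size.

We claim that $\Gamma(V)\cap Z\subseteq V$ for all $V\subseteq Z$ of size at most $k+1$. Otherwise, take $v\in(\Gamma(V)\cap Z)-V$, and let it be the $i$th element of $V\cup\{v\}$. Let $V'$ consist of the $i-1$ smallest and the $\mathrm{card}(V)-i+1$ largest elements of $Z$. By homogeneity, all elements of $Z-V'$ lie in $\Gamma(V')$. There are more than $\kappa$ of them, a contradiction.

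Now consider sequences of the form $m\,z_1\cdots z_j\#\cdots\#$. After a nonempty quiet prefix, the next round is exactly $N(G,Y,x)$, where $G\cup Y$ is the current memory and $x$ is the next datum. Indeed, the set of data read differs from $D^+\cup V$ only within $Z-V$, and by the claim this computation queries no such number. By homogeneity, the outcome of the round depends only on the current type and on whether $x=\#$.

The sequence $m\,z_1\cdots z_{r-1}$ is quiet by assumption. Two of its $r$ nonempty prefixes end with the same type, so the types repeat periodically from there on. Hence $m\,z_1\cdots z_\ell$ is quiet, and it ends with the same type as $m\,z_1\cdots z_j$ for some $0\le j<r$. Since $m\,z_1\cdots z_j\#^{k+1}$ is quiet, so is $m\,z_1\cdots z_\ell\#^{k+1}$.

On the datum $\#$ the memory can only shrink. So one of the last $k+1$ rounds leaves it unchanged. Cutting the sequence after that round gives a trap. □

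*Proof of Theorem 11* The *names* of a finite set $D$ are the odd numbers $2\langle i,w\rangle+1$, where $i$ is the canonical index of $D$ and $w\in\mathbb N$.

Enumerate the learners $N_e$ of the kind described in (b), each with its bound $k$. A computation violating the restrictions on memory or feedback is treated as divergent.

For each $e$ we construct sequences $\sigma_s$, starting with the empty sequence. Let $D_s$ be the content of $\sigma_s$, and put $A_e=\bigcup_sD_s$ into $\mathcal L$. The construction keeps a table $\alpha$, initially empty, and we read $\alpha(p)=\#$ when $p$ has no entry. To *refute* such a $p$ in stage $s$ means to enter an element of $W_p-D_s$ as $\alpha(p)$. Entries are never changed.

**Stage $s$**

1. Refute every $p\le s$ that has no entry and satisfies $W_{p,s}\not\subseteq D_s$.

   Let $d=\mathrm{card}(D_s)$, let $r$ be as above, and put $\theta_s=d+r$. Choose a block $B_s$ of $\beta(d,k)$ numbers of the form $2\langle e,s,u\rangle$, all above $\max(D_s)$ and above all entries of $\alpha$.

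   For every $V\subseteq B_s$ of size at most $r$ and every name $w$ of $D_s\cup V$, put the *named language* $D_s\cup V\cup\{w\}$ into $\mathcal L$. Then run steps 2 and 3 in parallel.

2. Simulate $N_e$ on $\sigma_s$ with answers $\alpha$. If this halts with conjecture $q$, dovetail all continuations $\gamma$ over $B_s\cup\{\#\}$ with answer $\alpha(q)$, until one of the following is found.

   (i) A sequence $\gamma$ in whose last round $N_e$ first outputs a conjecture other than $q$. Let $\sigma_{s+1}=\sigma_s\gamma$, and go to stage $s+1$.

   (ii) A trap $\gamma$. Put the *trap language* $D_s\cup\mathrm{content}(\gamma)$ into $\mathcal L$. End step 2, but continue step 3.

3. Search for a conjecture $p$ that has occurred in the simulation on $\sigma_s$ (including the first and the last one), has no entry, and satisfies $W_p\not\subseteq D_s$. If one is found, refute it, let $\sigma_{s+1}=\sigma_s\#$, and go to stage $s+1$.

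**End stage $s$**

A stage is *decided* by whichever occurs first among (i), (ii) and success of step 3. Every element of $A_e$ comes from a stage decided by (i). No entry of $\alpha$ belongs to $A_e$.

*Proof of* (a). The learner records one of three modes in its padding. It starts in the *ordinary* mode with a grammar for $\emptyset$, and it ignores pauses.

In any mode, on reading a name $w$ of a set $D$, it enters the *named* mode, conjectures $D\cup\{w\}$, and never changes again.

In the ordinary mode, on reading $2\langle e,s,u\rangle$ with count $v$, it runs construction $e$ until $\theta_s$ is known. If $v\le\theta_s$, it outputs a fixed grammar for $A_e$. If $v>\theta_s$, it waits until stage $s$ is decided. If the stage is decided by (ii), the learner enters the *trap* mode and conjectures the trap language of that stage. Otherwise it outputs the fixed grammar for $A_e$. In the trap mode it ignores even numbers.

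There are three kinds of target.

- On $A_e$, every element comes from a stage decided by (i). So all waits end, and the learner converges to a grammar for $A_e$.
- On a named language of stage $s$, the count is at most $\theta_s$ until the name appears. So the learner never waits for stage $s$. Elements of $D_s$ cause only waits that end. The name is eventually read, and the conjecture is then correct.
- On the trap language of stage $s$, all waits end, and only an element of $B_s$ can start the trap mode. When the last new element from $B_s$ is read, the count exceeds $\theta_s$. So the learner is in the trap mode by then, with the correct conjecture.

*Proof of* (b). Suppose $N_e$ identifies $\mathcal L$.

Assume first that there are infinitely many stages. Then $T=\bigcup_s\sigma_s$ is a text for $A_e$. By step 1, the limit of $\alpha$ answers every conjecture correctly for $A_e$. The run of $N_e$ on $T$ with these answers converges, so it contains only finitely many distinct conjectures. For all large $s$, the table agrees with its limit on these conjectures. The simulation in stage $s$ is then an initial part of this run, and step 3 cannot succeed. So all late stages end by (i), which gives infinitely many mind changes in the run. This is a contradiction.

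Hence there is a last stage $s$, and $A_e=D_s$. Step 3 never succeeds in it. So each conjecture $p$ in the simulation has an entry or satisfies $W_p\subseteq D_s$. The answers to these conjectures are therefore correct for every superset of $D_s$ that avoids the finitely many entries of $\alpha$. In particular they are correct for $A_e$, so the simulation halts with some conjecture $q$.

We claim that (ii) occurs. If not, the search in step 2 runs forever, so no sequence as in (i) exists. Let $\gamma$ be a sequence over $B_s\cup\{\#\}$ whose content has at most $r$ elements. Choose a name of $D_s\cup\mathrm{content}(\gamma)$ that is not an entry of $\alpha$. As long as the conjecture is $q$, the continuation on $\gamma$ is part of a run on the corresponding named language. So each successive round halts, and it must output $q$. Thus every such $\gamma$ is quiet. By Lemma 12 a trap exists, and the search finds it. This proves the claim.

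Let $\gamma$ be the trap found, and let $L\in\mathcal L$ be its trap language. On the text $\sigma_s\gamma\#\#\cdots$, all rounds after $\gamma$ repeat its last round, so $N_e$ converges to $q$. The answers are correct because $L$ avoids the entries of $\alpha$. But either $\alpha(q)\in W_q-L$, or $W_q\subseteq D_s\subsetneq L$. So $N_e$ does not identify $L$. □

Together with Theorem 22 of Jain and Kinber (2011), this shows that the maximal element and the number of elements are incomparable as additional information for **NCIt**-learners.

## 6 Conclusions

The maximal element and the number of elements make class-preserving iterative learning possible because both are bounding statistics. Any such statistic, even weakly reported, can replace full memory over an indexed hypothesis space at no cost in counterexamples. Among local statistics reported occasionally, no others suffice.

For local statistics with exact reports, Theorems 5 and 9 leave one case undecided.

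**Open Problem 13** Let $f$ be a local statistic whose closures are all finite but have no recursive bound. Can exact reports of $f$ suffice for class-preserving **NCIt**-learning of all indexed classes?
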